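# Importance Weighted Hierarchical Variational Inference without the Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical variational distributions are expressive, but their marginal log density is intractable. Sobolev and Vetrov (2019) bounded it from above using the latent sample that generated the point and $K$ importance samples. In general their bound becomes tight only as $K\to\infty$. We show that the same ingredients give an equality if the number of importance samples is a stopping time. The resulting estimator is unbiased and has variance at most $1+\pi^2/6$ in every model, including models where the upper bound is infinite for all $K$. A second unbiased estimator has finite variance and finite expected cost as soon as the importance weights have a moment of order $4/3$, and its variance is minimax optimal for its budget up to a constant. The exponent $4/3$ is sharp, whereas methods that use importance samples alone cannot go below $2$. With $m$ latent samples the sharp exponent is $1+1/(2m+1)$.

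## 1 Introduction

Variational Inference needs the log density of the approximate posterior. For a hierarchical approximation $q(z\mid x)=\int q(z,\psi\mid x)\,d\psi$ this quantity is unavailable, and it is usually replaced by an upper bound (Agakov and Barber, 2004; Ranganath et al., 2016; Yin and Zhou, 2018). Importance Weighted Hierarchical Variational Inference (IWHVI; Sobolev and Vetrov, 2019) unifies these bounds. It uses the fact that the $\psi_0$ which generated $z$ is an exact sample from $q(\psi\mid z,x)$.

The IWHVI bound leaves a gap of unknown size. Jackknife corrections reduce its order but lose control of its sign. Randomized truncation can remove the bias of importance weighted estimates altogether, but its guarantees of finite variance and cost assume weights with at least two moments (Ishikawa and Goda, 2021; Chopin et al., 2024).

In this paper we use $\psi_0$ to choose a level at which the importance weights are truncated. The fraction of $q(z\mid x)$ that survives the truncation is uniform on $(0,1)$ in every model, so its expected logarithm is known. This turns the inequality of IWHVI into an identity. We then find the price of removing the gap: the moment condition under which it can be done with finite variance and expected cost, and the best variance for a given budget.

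## 2 Background

Fix $x$ and $z$ with $Z=q(z\mid x)\in(0,\infty)$. Write $Q=q(\psi\mid z,x)$ for the true inverse model and $\tau=\tau(\psi\mid z,x)$ for the auxiliary distribution. We always assume $Q\ll\tau$. The weight $w(\psi)=q(z,\psi\mid x)/\tau(\psi\mid z,x)$ then satisfies $\mathbb E_\tau w=Z$ and $dQ=(w/Z)\,d\tau$. The Kullback–Leibler and Rényi divergences are

$$
D_1=\mathbb E_Q\log\frac wZ,\qquad D_p=\frac1{p-1}\log\mathbb E_\tau\Big(\frac wZ\Big)^p\quad(p>1).
$$

We call draws from $Q$ *exact samples* and draws from $\tau$ *proposals*. For an exact sample $\psi_0$ and proposals $\psi_{1:K}$, all independent, let

$$
\mathcal U_K=\mathbb E\log\Big(\frac1{K+1}\sum_{k=0}^K w(\psi_k)\Big).
$$

The main theorem of Sobolev and Vetrov (2019) states that $\mathcal U_K\ge\log Z$, that $\mathcal U_K\ge\mathcal U_{K+1}$, and that $\mathcal U_K\to\log Z$.

An *estimator with $m$ exact samples* receives the weights of $m$ independent exact samples and may use its own randomness. It reads the weights of independent proposals one at a time, stops almost surely after $N$ of them, and returns a number. We call $N$ its *cost*, and we call the estimator *unbiased* if its output is integrable with mean $\log Z$. We write $H_n=\sum_{j=1}^n1/j$, with $H_0=0$.

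### 2.1 IWHVI Insights

Dropping the terms with $k\ge1$, and using monotonicity in $K$, gives

$$
D_1-\log(K+1)\le\mathcal U_K-\log Z\le D_1, \tag{1}
$$

as observed by Brekelmans et al. (2022). Thus $\mathcal U_K$ is finite exactly when $D_1$ is, and the limit statement above needs this condition.

No other formula with a fixed number of proposals can remove the gap. If $w\in\{0,1\}$, the exact sample always has weight $1$. The mean of any such formula is then a polynomial in $Z$, which cannot equal $\log Z$ on an interval.

We therefore sample sequentially. For $t>0$ put

$$
Z(t)=\mathbb E_\tau\min(w,t),\qquad F(t)=Z(t)/Z,\qquad \alpha(t)=Z(t)/t .
$$

Attach an independent $u\sim\mathrm U(0,1)$ to every sample. A proposal *passes level $t$* if $w\ge ut$, which happens with probability $\alpha(t)$. The key observation is that $s=u_0w(\psi_0)$ has the continuous distribution function $F$ (Lemma A.2). Hence $Z(s)/Z$ is uniform, and

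$$
\log Z=1+\mathbb E\log Z(s). \tag{2}
$$

The right side involves only the mean of a variable with a known bound.

## 3 Hierarchical Variational Inference without the Gap

The estimators $\hat V$ and $\hat V_K$, $K\ge1$, are defined in Sections 3.1 and 3.2. Each uses one exact sample, and neither needs to know $Z$, $p$ or $D_p$.

**Theorem (Marginal log density without a gap).** *There is an absolute constant $C$ for which the following holds.*

1. *In every model,*
$$
\mathbb E\hat V=\log q(z\mid x),\qquad \operatorname{Var}\hat V\le1+\pi^2/6,
$$
*and the cost of $\hat V$ satisfies $\mathbb E\log N\le D_1$.*

2. *Whenever $\mathcal U_K$ is finite, $\mathbb E\hat V_K=\log q(z\mid x)$. If $D_p<\infty$ for some $p\in[4/3,2]$, then $\hat V_K$ has finite variance and finite expected cost for every $K$, and for $K\ge e^{D_p}$*
$$
\mathbb EN\le CK,\qquad\operatorname{Var}\hat V_K\le C\,(e^{D_p}/K)^{p-1}.
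$$

3. *Claim 2 is optimal among estimators with one exact sample. For $1<p<4/3$, none is unbiased with finite variance and finite expected cost in all models with $D_p<\infty$. For $p\in[4/3,2]$ and $n\ge R\ge2$, an estimator that is unbiased with $\mathbb EN\le n$ in all models with $D_p\le\log R$ has variance at least $C^{-1}(R/n)^{p-1}$ in one of them.*

*Proof.* See Theorems A.1, A.3 and B.1 in the Appendix, together with (1). ∎

By (1), IWHVI needs $\log(K+1)\ge D_1-1$ merely to bring its gap below one nat. Claim 1 removes the gap with a cost on the same logarithmic scale. In claim 2, unbiasedness loses at most a constant factor in worst-case accuracy: the mean squared error of the IWHVI estimate can itself be of order $(e^{D_p}/K)^{p-1}$ (Remark B.3).

### 3.1 An identity for the marginal log density

Set $s=u_0w(\psi_0)$ and draw proposals until one passes level $s$. If $T$ proposals were drawn, return

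$$
\hat V=\log s+1-H_{T-1}. \tag{3}
$$

Given $s$, the term $-H_{T-1}$ is the inverse binomial estimator of $\log\alpha(s)$ (DeGroot, 1959; van Opheusden et al., 2020). So (2) shows that $\hat V$ is unbiased. The same argument gives a formula for the divergence that uses only unnormalized weights:

$$
D_{KL}\big(q(\psi\mid z,x)\,\|\,\tau(\psi\mid z,x)\big)=\mathbb E\,H_{T-1}.
$$

Replacing $H_{T-1}$ by $H_{\min(T-1,K)}$ can only increase $\hat V$. A run interrupted after $K$ proposals therefore still gives an upper bound in expectation.

### 3.2 An estimator with a budget

The cost of (3) satisfies $\mathbb ET\ge e^{D_2}/2$, so it has infinite mean when the weights have infinite variance. The variance of (3) also cannot be made small. We address both points in two stages.

The first stage is a more precise unbiased estimator $Y(t)$ of $\log Z(t)$. For a proposal write $\xi=\min(1,w/t)$.

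- **(a)** Draw proposals until the sum of their $\xi$ reaches $3$. Let $n$ be their number and put $g=3/n\le1$.
- **(b)** Let $\bar\xi$ be the average of $\xi$ over $n$ fresh proposals.
- **(c)** Draw $\eta\sim\mathrm U(0,1)$, and let $L$ be the number of independent trials up to and including the first success. With probability $\eta$, a trial draws a fresh proposal and succeeds if it passes level $t$. Otherwise the trial succeeds with probability $g$.
- **(d)** Return $Y(t)=\log(tg)+(\bar\xi-g)L$.

The second stage calls $Y$ at expensive levels only rarely. Put $\gamma=1/3$ and $\beta=1-\gamma$.

1. Draw $K$ proposals and set $c=\max_{1\le k\le K}w(\psi_k)/u_k$. Let $b=\max(c,s)$ and $A=\mathbf 1\{s>c\}$.
2. For $j=0,1,\dots$ draw a batch of $n_j=\lceil K2^{\gamma j}\rceil$ fresh proposals. Stop at the first $j=J$ whose batch contains a proposal passing level $b2^{-\beta j}$.
3. Put $t_i=b2^{i-J}$ for $0\le i\le J$. Draw independent $I_i\sim\mathrm{Bernoulli}(2^{-\beta i})$ and return
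$$
\hat V_K=A+Y(t_0)+\sum_{i=1}^J2^{\beta i}I_i\,\big(Y(t_i)-Y(t_{i-1})\big). \tag{4}
$$

Every occurrence of $Y$ in (4) is an independent run. The runs in the $i$-th summand are made only if $I_i=1$.

Informally, step 2 places $t_0$ near $KZ$ without knowing $Z$. With $a=p-1$, level $i$ is reached with probability of order $2^{-ai}$. It then contributes about $K2^{(1-a-\beta)i}$ to the expected cost and $2^{(\beta-2a)i}$ to the variance. The requirements $1-a\le\beta\le2a$ are compatible exactly when $p\ge4/3$. The proof in the Appendix includes this endpoint.

### 3.3 Unbiased evaluation of the evidence lower bound

Let $p(x,z)$ be explicit, and suppose $\log(p(x,z)/q(z\mid x))$ is integrable under $q(z\mid x)$. Sample $(z,\psi_0)\sim q(z,\psi\mid x)$. Claim 1, applied conditionally on $z$, gives

$$
\mathbb E\big[\log p(x,z)-\hat V\big]=\mathbb E_{q(z\mid x)}\log\frac{p(x,z)}{q(z\mid x)}.
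$$

The right side is the evidence lower bound itself, which the IWHVI objective only bounds from below. Compared with knowing $q(z\mid x)$ in closed form, the variance grows by at most $1+\pi^2/6$, whatever the dimension and whatever $\tau$.

## 4 Multisample Extensions

### 4.1 Several exact samples and complexity

Suppose $m\ge1$ independent exact samples are available, and let $s_1,\dots,s_m$ be the corresponding copies of $s$. In Section 3.2 use

$$
\gamma=\frac m{2m+1},\qquad \beta=1-\gamma,\qquad b=\max\big(c,\min_is_i\big),\qquad A=H_m-H_{m-S}, \tag{5}
$$

where $S=\#\{i:s_i>c\}$. Claims 2 and 3 then hold with constants depending on $m$, and with $4/3$ replaced by

$$
p_m=1+\frac1{2m+1}.
$$

The impossibility result also covers $m=0$, where $p_0=2$. So the exact sample that a hierarchical model supplies for free strictly enlarges the range of moment conditions under which debiasing is possible.

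### 4.2 The variance floor

Averaging (3) over $r$ waiting times with the same $s$ gives variance at most $1+\pi^2/(6r)$. The constant $1$ cannot be lowered, even by biased estimators (Theorem B.4). With one exact sample and no limit on cost, the minimax mean squared error over all models is therefore exactly $1$.

## 5 Related Work

The closest result is the theorem of Sobolev and Vetrov (2019), the upper counterpart of the bound of Burda et al. (2016). Grosse et al. (2015), Brekelmans et al. (2022) and Saad et al. (2022) also start from one exact sample, and tighten such bounds by annealing or sequential Monte Carlo. Their estimates are in general biased at every finite budget. Rischard et al. (2018) obtain unbiased log normalizing constants from coupled Markov chains, under conditions on meeting times. Methods based on Markov kernels use more than the weights, so our lower bounds do not apply to them.

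A second line of work debiases estimates that use proposals only, by the jackknife (Nowozin, 2018) or by randomized truncation (Rhee and Glynn, 2015; Luo et al., 2020; Shi and Cornish, 2021). The analysis of Ishikawa and Goda (2021) assumes moments of order above $2$ for the weights and for their logarithms. Chopin et al. (2024) obtain variance $O(K^{-1}\log K)$ at expected cost $K$, given weights of finite variance and an expansion point above a model-dependent threshold. With the exact sample, claim 2 at $p=2$ needs neither the logarithm nor the tuning. For $p<2$, Theorem B.1 shows that no proposal-only estimator can match claim 2. Chatterjee and Diaconis (2018) and Block and Shetty (2026) study proposal-only sample complexity when unbiasedness is not required.

Several of our tools are classical.

- The relation $Z=Z(t)/\mathbb E_Q\min(1,t/w)$ is a bridge sampling identity (Meng and Wong, 1996), and $s$ is a slice variable (Neal, 2003). Nested sampling (Skilling, 2006) also exploits the known law of an unknown probability mass.
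- Inverse binomial sampling is due to DeGroot (1959). Van Opheusden et al. (2020) applied it to likelihoods of discrete data.
- The term $A$ in (5) is a Nelson–Aalen estimator (Aalen, 1978).
- In $Y(t)$, step (a) is the stopping rule of Dagum et al. (2000), and step (c) is a form of path sampling (Gelman and Meng, 1998).
- The sum in (4) is a randomized telescoping sum in the style of Rhee and Glynn (2015).
- Lemma B.2 uses a sequential information inequality in the spirit of Wolfowitz (1947).

To our knowledge, the estimators (3) and (4), the thresholds $p_m$ for $m\ge1$, and the matching variance bounds are new.

## 6 Toy Example

Let $Q=\mathcal N(0,I)$ and $\tau=\mathcal N(0,\sigma^2I)$. Then $D_p<\infty$ exactly when $\sigma^2>1-1/p$. Guarantees that need a second moment require $\sigma^2>1/2$. Claim 2 covers $\sigma^2>1/4$, and $m$ exact samples cover $\sigma^2>1/(2m+2)$.

If instead $\tau$ is a translate of $Q$, then $D_p=pD_1$. Claim 2 gives an unbiased estimate with variance at most $1$ at expected cost $O(e^{4D_1/3})$, although the relative second moment of the weights is $e^{2D_1}$.

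## 7 Conclusion

One exact sample and a stopping rule suffice to estimate a hierarchical log density without bias and with universally bounded variance. Finite variance and finite expected cost can be guaranteed together under a moment of order $4/3$, and under no lower moment. The cost remains exponential in the divergence, as it is for IWHVI, so learning $\tau$ still matters. Our results concern values of the log density. The stopping rules are discontinuous in the model parameters, and we make no claim about gradients. We have not optimized the constants in claim 2 or run experiments.

## References

- Aalen, O. (1978). Nonparametric inference for a family of counting processes. *Ann. Statist.*
- Agakov, F. and Barber, D. (2004). An auxiliary variational method. *ICONIP.*
- Bennett, G. (1962). Probability inequalities for the sum of independent random variables. *JASA.*
- Block, A. and Shetty, A. (2026). Partition function estimation under bounded $f$-divergence. arXiv:2602.23535.
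- Brekelmans, R., Huang, S., Ghassemi, M., Ver Steeg, G., Grosse, R. and Makhzani, A. (2022). Improving mutual information estimation with annealed and energy-based bounds. *ICLR.*
- Burda, Y., Grosse, R. and Salakhutdinov, R. (2016). Importance weighted autoencoders. *ICLR.*
- Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.*
- Chopin, N., Crucinio, F. and Singh, S. (2024). Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations. arXiv:2403.20313.
- Dagum, P., Karp, R., Luby, M. and Ross, S. (2000). An optimal algorithm for Monte Carlo estimation. *SIAM J. Comput.*
- DeGroot, M. (1959). Unbiased sequential estimation for binomial populations. *Ann. Math. Statist.*
- Gelman, A. and Meng, X.-L. (1998). Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. *Statist. Sci.*
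- Grosse, R., Ghahramani, Z. and Adams, R. (2015). Sandwiching the marginal likelihood using bidirectional Monte Carlo. arXiv:1511.02543.
- Ishikawa, K. and Goda, T. (2021). Efficient debiased evidence estimation by multilevel Monte Carlo sampling. *UAI.*
- Luo, Y. et al. (2020). SUMO: Unbiased estimation of log marginal probability for latent variable models. *ICLR.*
- Meng, X.-L. and Wong, W. H. (1996). Simulating ratios of normalizing constants via a simple identity. *Statist. Sinica.*
- Neal, R. (2003). Slice sampling. *Ann. Statist.*
- Nowozin, S. (2018). Debiasing evidence approximations. *ICLR.*
- Ranganath, R., Tran, D. and Blei, D. (2016). Hierarchical variational models. *ICML.*
- Rhee, C.-H. and Glynn, P. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.*
- Rischard, M., Jacob, P. and Pillai, N. (2018). Unbiased estimation of log normalizing constants with applications to Bayesian cross-validation. Preprint.
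- Saad, F., Cusumano-Towner, M. and Mansinghka, V. (2022). Estimators of entropy and information via inference in probabilistic models. *AISTATS.*
- Shi, Y. and Cornish, R. (2021). On multilevel Monte Carlo unbiased gradient estimation for deep latent variable models. *AISTATS.*
- Skilling, J. (2006). Nested sampling for general Bayesian computation. *Bayesian Anal.*
- Sobolev, A. and Vetrov, D. (2019). Importance weighted hierarchical variational inference. arXiv:1905.03290.
- van Opheusden, B., Acerbi, L. and Ma, W. J. (2020). Unbiased and efficient log-likelihood estimation with inverse binomial sampling. arXiv:2001.03985.
- Wolfowitz, J. (1947). The efficiency of sequential estimates and Wald's equation for sequential processes. *Ann. Math. Statist.*
- Yin, M. and Zhou, M. (2018). Semi-implicit variational inference. *ICML.*

## A Proofs

**Theorem A.1 (Marginal log density identity).** *Let $s$ and $T$ be as in Section 3.1, and let $T_1,\dots,T_r$ be copies of $T$ that are independent given $s$. Then $T<\infty$ almost surely, and:*

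1. *$\log s+1-\frac1r\sum_iH_{T_i-1}$ has mean $\log Z$ and variance at most $1+\pi^2/(6r)$.*
2. *$\mathbb E\log T\le\mathbb EH_{T-1}=D_1$, and $\mathbb ET\ge e^{D_2}/2$.*

*Proof.* **1.** Condition on $s$. Then $T$ is geometric with parameter $\alpha(s)>0$. Let $\Gamma$ be a sum of $T$ independent unit exponentials. It is exponential with rate $\alpha(s)$, so $\log\Gamma$ has mean $-\log\alpha(s)-\gamma_{\rm E}$ and variance $\pi^2/6$, where $\gamma_{\rm E}$ is Euler's constant. Given also $T$, it has a Gamma distribution, and the mean of $\log\Gamma$ is $H_{T-1}-\gamma_{\rm E}$. Conditional expectation preserves the mean and does not increase the variance. Hence

$$
\mathbb E[H_{T-1}\mid s]=-\log\alpha(s),\qquad\operatorname{Var}(H_{T-1}\mid s)\le\pi^2/6 .
$$

Given $s$, the estimator thus has mean $\log Z+\log F(s)+1$ and variance at most $\pi^2/(6r)$. By Lemma A.2, $-\log F(s)$ is a unit exponential. The laws of total expectation and variance give the claim.

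**2.** We have $-\log\alpha(s)=\log(w(\psi_0)/Z)+\log u_0-\log F(s)$. The last two terms are integrable and their means cancel, so $\mathbb EH_{T-1}=D_1$ in $[0,\infty]$. Also $\log T\le H_{T-1}$. Finally, $\mathbb ET=\mathbb E[1/\alpha(s)]\ge\mathbb E s/Z=e^{D_2}/2$. ∎

**Lemma A.2 (Law of the level).** *On $(0,\infty)$, $F$ is positive, continuous and nondecreasing, while $\alpha$ is nonincreasing and $\alpha(t)\le Z/t$. The variable $s$ is almost surely positive and has distribution function $F$, with $F(0)=0$. In particular, $F(s)$ is uniform on $(0,1)$.*

*Proof.* The first sentence follows from the definitions and $\alpha(t)=\mathbb E_\tau\min(1,w/t)$. Since $w>0$ holds $Q$-almost surely,

$$
\mathbb P(s\le t)=\mathbb E_Q\min(1,t/w)=\mathbb E_\tau\min(w,t)/Z=F(t).\qquad∎
$$

**Theorem A.3 (Estimation with a budget).** *Let $m,K\ge1$, and define $\hat V_K$ by (4) and (5). It stops almost surely, and it is unbiased if $D_1<\infty$. If $p\in[p_m,2]$ and $R=e^{D_p}<\infty$, then, with $\Lambda=\max(1,R/K)$,*

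$$
\mathbb EN\le CK\Lambda,\qquad\operatorname{Var}\hat V_K\le C\Lambda^4(R/K)^{p-1}.
$$

*Here and below, $C$ denotes constants that depend only on $m$.*

*Proof.* Multiplying all weights by a constant adds its logarithm to $\hat V_K$ and leaves $N$ unchanged. So assume $Z=1$. Each batch in step 2 succeeds with probability at least $\alpha(b)>0$, and each run of $Y$ stops by Lemma A.5. Thus $N<\infty$ almost surely.

**1. Unbiasedness.** Let $\mathcal G$ be the information from steps 1 and 2. Put $d_i=\log F(t_i)-\log F(t_{i-1})$, which lies in $[0,\log2]$ by Lemma A.2. Since $t_J=b$,

$$
\hat V_K=\big(A+\log F(b)\big)+\mathcal E, \tag{6}
$$

where

$$
\mathcal E=Y(t_0)-\log F(t_0)+\sum_{i=1}^J\Big[2^{\beta i}I_i\big(Y(t_i)-Y(t_{i-1})\big)-d_i\Big].
$$

The variable $c$ is independent of the $s_i$. So Lemma A.4 shows that the first term of (6) has mean zero and second moment at most $m\,\mathbb E[1-F(c)]$.

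By Lemma A.5, the summands of $\mathcal E$ are independent and centered given $\mathcal G$, and each run of $Y$ has standard deviation at most $6$. Therefore $\mathbb E[\,|\mathcal E|\mid\mathcal G]\le14(J+1)$, and it suffices to show $\mathbb EJ<\infty$. We have

$$
\mathbb E[J\mid b]\le\sum_{j\ge0}\exp\big(-2^{\gamma j}\alpha(b)\big)\le C\Big(1+\log\frac1{\alpha(b)}\Big),\qquad\frac1{\alpha(b)}\le\frac{\max(b,1)}{F(1)} .
$$

Also $\log^+b\le\log^+c+\log^+s_1$. The first term on the right is integrable because

$$
\mathbb P(c\ge t)\le K\alpha(t)\le K/t. \tag{7}
$$

The second is integrable when $D_1<\infty$. This proves unbiasedness.

**2. Consequences of the moment condition.** Put $a=p-1$ and $\kappa=1/(2m+2)$. The assumption $p\ge p_m$ says that

$$
\beta-\gamma=\gamma/m=1/(2m+1)\le a\le1. \tag{8}
$$

Let $\Delta(t)=(R/\max(t,R))^a$ for $t\ge0$. Since $\mathbb Es^a=R^a/(1+a)$, Markov's inequality gives $1-F(t)\le\Delta(t)$ and $F(R)\ge a/(1+a)\ge\kappa$. With $v(t)$ as in Lemma A.5, we claim that

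$$
\alpha(t)\ge\frac\kappa{\max(t,R)},\qquad v(t)\le\frac{\Delta(t)}\kappa,\qquad d_i^2\le\frac{\Delta(t_{i-1})}\kappa. \tag{9}
$$

The first bound follows from $\alpha(t)\ge\alpha(\max(t,R))$. The other two are trivial at levels below $R$, where $\Delta=1$. For $t\ge R$ we have $F(t)\ge\kappa$, and they follow from

$$
v(t)=\frac{\mathbb E_\tau\min(w,t)^2}{tF(t)}\le\frac{t^{1-a}\,\mathbb E_\tau w^{1+a}}{\kappa t},\qquad\log\frac{F(2t)}{F(t)}\le\frac{1-F(t)}{F(t)},
$$

together with $d_i^2\le d_i$.

**3. Variance and cost given $\mathcal G$.** We have $\Delta(t_i)\le2^{a(J-i)}\Delta(b)$. By Lemma A.5, (8) and (9),

$$
\begin{aligned}
\mathbb E[\mathcal E^2\mid\mathcal G]&\le C\Delta(t_0)+C\sum_{i=1}^J2^{\beta i}\Delta(t_{i-1})\\
&\le C\Delta(b)\,2^{aJ}\sum_{i=0}^J2^{(\beta-a)i}\le C\Delta(b)\,2^{(a+\gamma)J}.
\end{aligned} \tag{10}
$$

Steps 1 and 2 use at most $CK2^{\gamma J}$ proposals. A run of $Y(t)$ has expected cost at most $C(t+R)$. Hence

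$$
\mathbb E[N\mid\mathcal G]\le CK2^{\gamma J}+C\sum_{i=0}^J2^{-\beta i}(t_i+R)\le C\big(K2^{\gamma J}+b2^{-\beta J}+R\big). \tag{11}
$$

**4. Averaging over $J$.** A union bound gives $\mathbb P(J=j\mid b)\le n_j\alpha(b2^{-\beta j})\le2K2^j/b$. We split the following sum at $2^j=b/(2K)$ and use $0<\beta<1$:

$$
\mathbb E[2^{-\beta J}\mid b]\le\sum_{j\in\mathbb Z}2^{-\beta j}\min(1,2K2^j/b)\le C(K/b)^\beta. \tag{12}
$$

The event $J>j$ requires batch $j$ to fail. So by (9),

$$
\mathbb P(J>j\mid b)\le e^{-n_j\alpha(b2^{-\beta j})}\le e^{-\kappa K2^j/b}+e^{-\kappa K2^{\gamma j}/R}.
$$

For $r\in[\gamma,1+\gamma]$, $\lambda\in\{\gamma,1\}$ and $y>0$, splitting at $2^{\lambda j}=y$ gives $\sum_{j\in\mathbb Z}2^{rj}\exp(-\kappa2^{\lambda j}/y)\le Cy^{r/\lambda}$. Therefore

$$
\mathbb E[2^{rJ}\mid b]\le1+\sum_{j\ge0}2^{r(j+1)}\,\mathbb P(J>j\mid b)\le C\big(\Lambda^{r/\gamma}+(b/K)^r\big). \tag{13}
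$$

Insert (12) and (13) into (10) and (11). Use $(a+\gamma)/\gamma\le4$, $\Delta(b)\le\Delta(c)$ and $\Delta(b)\le(R/b)^a$. This gives

$$
\begin{aligned}
\mathbb EN&\le CK\big(\Lambda+\mathbb E(b/K)^\gamma\big),\\
\mathbb E\mathcal E^2&\le C\Lambda^4\,\mathbb E\Delta(c)+C(R/K)^a\,\mathbb E(b/K)^\gamma.
\end{aligned} \tag{14}
$$

**5. Averaging over $b$ and $c$.** By (7), $\mathbb E(c/K)^\gamma\le1/(1-\gamma)\le2$. By independence, (8) and Jensen's inequality,

$$
\mathbb E(\min_is_i)^\gamma\le\prod_i\mathbb Es_i^{\gamma/m}\le R^\gamma .
$$

Hence $\mathbb E(b/K)^\gamma\le3\Lambda$.

For $t\ge R$, (9) gives $\mathbb P(c<t)=(1-\alpha(t))^K\le e^{-\kappa K/t}$. So $\mathbb P(1/\max(c,R)>y)\le e^{-\kappa Ky}$ for all $y>0$, and $\mathbb E[1/\max(c,R)]\le1/(\kappa K)$. Since $a\le1$, Jensen's inequality gives

$$
\mathbb E[1-F(c)]\le\mathbb E\Delta(c)\le\big(R/(\kappa K)\big)^a .
$$

The two terms of (6) are orthogonal. Combining these estimates with (14) completes the proof. ∎

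**Lemma A.4 (Censored form of (2), following Aalen, 1978).** *For fixed $c\ge0$, and $A,b$ as in (5), the variable $A+\log F(b)$ has mean zero and second moment at most $m(1-F(c))$.*

*Proof.* The variables $e_i=-\log F(s_i)$ are independent unit exponentials. Let $\lambda=-\log F(c)\in[0,\infty]$. The event $\{e_i<\lambda\}$ is contained in $\{s_i>c\}$ and has the same probability, so the two agree almost surely.

Let $e_{(1)}<\dots<e_{(m)}$ be the order statistics, with $e_{(0)}=0$. By memorylessness, the variables $E_j=(m-j+1)(e_{(j)}-e_{(j-1)})$ are independent unit exponentials. Put $\lambda_j=(m-j+1)(\lambda-e_{(j-1)})_+$, which depends only on $E_1,\dots,E_{j-1}$. Since $-\log F(b)=\min(\lambda,e_{(m)})$,

$$
A+\log F(b)=\sum_{j=1}^m\frac{\mathbf 1\{E_j<\lambda_j\}-\min(E_j,\lambda_j)}{m-j+1}.
$$

For a unit exponential $E$ and $y\in[0,\infty]$, direct integration shows that $\mathbf 1\{E<y\}-\min(E,y)$ has mean zero and second moment $1-e^{-y}=\mathbb P(E<y)$. The summands are therefore martingale differences. The second moment of their sum is at most $\sum_j\mathbb P(e_{(j)}<\lambda)=\mathbb ES=m(1-F(c))$. ∎

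**Lemma A.5 (Logarithm of a truncated mean).** *For $t>0$ let $v(t)=\mathbb E_\tau\xi^2/\mathbb E_\tau\xi\le1$. Then $\mathbb EY(t)=\log Z(t)$ and $\operatorname{Var}Y(t)\le36\,v(t)$. The expected cost of $Y(t)$ is at most $9/\alpha(t)$.*

*Proof.* Write $\alpha=\alpha(t)=\mathbb E\xi$ and $v=v(t)$. Let $S_k$ be the partial sums in step (a). They stay below $4$ up to time $n$. Wald's identity at $\min(n,k)$, with $k\to\infty$, gives $\alpha\,\mathbb En\le4$.

Put $X=\alpha n$. By Wald's second identity, $\mathbb E(S_n-X)^2=\operatorname{Var}(\xi)\,\mathbb En\le4v$. The overshoot is at most $\xi_n$, so $\mathbb E(S_n-3)^2\le\mathbb E\sum_{k\le n}\xi_k^2\le4v$. Hence $\mathbb E(X-3)^2\le16v$.

Bennett's (1962) inequality implies the following. A sum of independent centered variables, each bounded by $1$ in absolute value and with total variance at most $\sigma^2$, is at least $r>0$ with probability at most $(e\sigma^2/r)^r$. For $0<y\le1$ and $k=\lfloor y/\alpha\rfloor$, this gives

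$$
\mathbb P(X\le y)\le\mathbb P(S_k-k\alpha\ge2)\le(evy/2)^2\le2vy^2 .
$$

Thus $\mathbb E[X^{-1};X\le1]=\mathbb P(X\le1)+\int_0^1y^{-2}\,\mathbb P(X\le y)\,dy\le4v$. Splitting at $X=1$, we obtain

$$
\mathbb E\frac{(g-\alpha)^2}{\alpha g}=\mathbb E\frac{(X-3)^2}{3X}\le\frac{16v}3+12v=\frac{52v}3. \tag{15}
$$

Given $n$ and $\eta$, the count $L$ is geometric with parameter $\eta\alpha+(1-\eta)g$. Integrating over $\eta$ gives

$$
(\alpha-g)\,\mathbb E[L\mid n]=\log\frac\alpha g,\qquad\mathbb E[L^2\mid n]\le\int_0^1\frac{2\,d\eta}{(\eta\alpha+(1-\eta)g)^2}=\frac2{\alpha g}.
$$

Given $n$, the average $\bar\xi$ is independent of $L$, with mean $\alpha$ and variance at most $v\alpha/n=v\alpha g/3$. So $\mathbb E[Y(t)\mid n]=\log(t\alpha)=\log Z(t)$. By (15),

$$
\operatorname{Var}Y(t)\le2\,\mathbb E\Big[\frac{(g-\alpha)^2}{\alpha g}+\frac v3\Big]\le36v .
$$

Steps (a) and (b) have expected cost at most $8/\alpha$. Given $n$ and $\eta$, step (c) uses on average $\eta/(\eta\alpha+(1-\eta)g)\le1/\alpha$ proposals. ∎

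## B Lower Bounds

An estimator sees a model only through the law $\mu$ of $w$ under $\tau$. The weights of exact samples have law $w\,\mu(dw)/Z$. Every $\mu$ on $[0,\infty)$ with finite positive mean occurs: take $\tau=q(\psi\mid x)=\mu$, and let the conditional density $q(\cdot\mid\psi,x)$ have value $\psi$ at the given $z$. We write $V$ for the output of the estimator.

**Theorem B.1 (Sharp threshold and sharp rate).**

1. *Let $m\ge0$, and let $\phi$ be a function on the positive integers with $\phi(j)\ge j$ and $\phi(j)=o(j^{p_m})$. No estimator with $m$ exact samples is unbiased, with finite variance and finite expected cost, for all laws $\mu$ on the positive integers with $\sum_j\phi(j)\mu(j)<\infty$. In particular, this applies to $\phi(j)=j^p$ with $1<p<p_m$.*
2. *Let $m\ge1$, $p\in[p_m,2]$ and $n\ge R\ge2$. Suppose an estimator with $m$ exact samples is unbiased with $\mathbb EN\le n$ in all models with $D_p\le\log R$. Then its variance is at least $C^{-1}(R/n)^{p-1}$ in one of them.*

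*Proof.* **1.** Suppose such an estimator exists. The laws in question form a complete metric space $\mathcal X$ under the distance $\sum_j\phi(j)|\mu(j)-\mu'(j)|$. Finitely supported laws are dense in $\mathcal X$, and the mean is continuous on it.

The function $\Phi(\mu)=\mathbb E_\mu[V^2+N]$ is finite on $\mathcal X$. Decompose it according to the finite list of weights that the estimator has read when it stops. This writes $\Phi$ as a countable sum. Each term is a nonnegative constant times a finite product of factors $\mu(j)$ and $j\mu(j)/Z$. The constants are finite because $\mathcal X$ contains a law with full support. So $\Phi$ is lower semicontinuous. By the Baire category theorem, it is bounded on some open ball. We may take the center of the ball to be a finitely supported law $\mu$, with mean $Z_0$.

For a large integer $j$ put

$$
r_j=\phi(j)/j^{p_m},\qquad h=j/Z_0,\qquad\theta=j^{-1/(2m+1)}r_j^{-1/2}.
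$$

Then $\theta\le\theta\phi(j)/j=r_j^{1/2}\to0$. The laws $\mu_{i\theta}$ of Lemma B.2 lie within distance $O(\theta\phi(j)/j)$ of $\mu$, so they eventually lie in the ball. The first inequality of that lemma then says that $h\theta^{2m+1}$ stays bounded. But $h\theta^{2m+1}=r_j^{-(2m+1)/2}/Z_0\to\infty$, a contradiction.

**2.** Put $a=p-1$. Apply Lemma B.2 with $\mu=\delta_1$, $h=n$ and $\theta=c_0(R/n)^a$, where $c_0>0$ is small and depends only on $m$. Each $\mu_{i\theta}$ has mean at least $1$, so

$$
e^{aD_p}=\mathbb E_Q(w/Z)^a\le1+(m+2)c_0R^a\le R^a
$$

once $(m+2)c_0\le1-2^{-1/(2m+1)}$. Let $\sigma^2$ be the largest variance under these laws, which we may assume finite. The second inequality of the lemma gives $\theta\le2C(\sigma^2+\theta^2)$. If $c_0\le1/(4C)$, then $\sigma^2\ge\theta/(4C)$. ∎

**Lemma B.2 (A rare large weight).** *Let $\mu$ be finitely supported with mean $Z_0>0$. Let $h\ge2$ be such that $hZ_0$ is outside its support. For $0<y\le1/2$ put*

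$$
\epsilon(y)=\frac y{y+(1-y)h}\in\Big[\frac yh,\frac{2y}h\Big],\qquad\mu_y=(1-\epsilon(y))\,\mu+\epsilon(y)\,\delta_{hZ_0}.
$$

*Let $0<\theta\le1/(2m+4)$. Suppose an estimator with $m\ge0$ exact samples is unbiased, with variance at most $\sigma^2$ and expected cost at most $n$, under $\mu_{i\theta}$ for $i=1,\dots,m+2$. Then*

$$
h\theta^{2m+1}\le C(\sigma^2+\theta^2)\,n,\qquad\theta\le C(\sigma^2+\theta^2)(1+n/h).
$$

*Proof.* Under $\mu_y$, an exact sample has weight $hZ_0$ with probability $y$. The logarithm of the mean of $\mu_y$ is

$$
\ell(y)=\log Z_0-\log\big(1-(1-1/h)y\big).
$$

On $(0,1/2]$ we have $1/2\le\ell'\le2$ and $\ell^{(m+1)}=m!\,(\ell')^{m+1}\ge2^{-m-1}$.

The number of exact samples with weight $hZ_0$ equals $k$ with probability $B_k(y)=\binom mky^k(1-y)^{m-k}$. Given $k$, the joint law of the weights of the exact samples does not depend on $y$. Let $\mathbb P_{y,k}$ be the conditional law of the whole run up to stopping, including the estimator's own randomness. Let $f_k(y)$ be the mean of $V$ under this law. Unbiasedness says that $\sum_kB_k(y)f_k(y)=\ell(y)$ at each $y=i\theta$.

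Fix such a $y$. Since $\epsilon(\theta)\le1/3$,

$$
D_{KL}(\mu_y\|\mu_\theta)\le\chi^2(\mu_y\|\mu_\theta)=\frac{(\epsilon(y)-\epsilon(\theta))^2}{\epsilon(\theta)(1-\epsilon(\theta))}\le\frac{C\theta}h .
$$

The log-likelihood ratio of $\mathbb P_{y,k}$ to $\mathbb P_{\theta,k}$ is a sum of bounded i.i.d. terms stopped at $N$. Wald's identity therefore gives

$$
D_{KL}(\mathbb P_{y,k}\|\mathbb P_{\theta,k})=\mathbb E_{y,k}[N]\;D_{KL}(\mu_y\|\mu_\theta)\le\frac{Cn\theta}{hB_k(y)} .
$$

For any laws $\mathbb P,\mathbb P'$ and any $W$ that is square integrable under both,

$$
|\mathbb EW-\mathbb E'W|^2\le2(\mathbb EW^2+\mathbb E'W^2)\,D_{KL}(\mathbb P\|\mathbb P').
$$

To see this, factor $d\mathbb P-d\mathbb P'$ as $(\sqrt{d\mathbb P}+\sqrt{d\mathbb P'})(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})$. Then apply Cauchy–Schwarz and $\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2\le D_{KL}(\mathbb P\|\mathbb P')$.

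Take $W=V-\ell(\theta)$. We have $|\ell(y)-\ell(\theta)|\le C\theta$ and $B_k(y)\le CB_k(\theta)$. So the second moments of $W$ under $\mathbb P_{y,k}$ and $\mathbb P_{\theta,k}$ are both at most $C(\sigma^2+\theta^2)/B_k(y)$. Consequently

$$
B_k(y)\,|f_k(y)-f_k(\theta)|\le C\zeta,\qquad\zeta=\sqrt{(\sigma^2+\theta^2)\,n\theta/h}.
$$

The polynomial $P(y)=\sum_kB_k(y)f_k(\theta)$ has degree at most $m$, and we have shown that

$$
|\ell(i\theta)-P(i\theta)|\le C\zeta\qquad(i=1,\dots,m+2). \tag{16}
$$

Take the finite difference of order $m+1$ over these points. It vanishes for $P$, and it is at least $(\theta/2)^{m+1}$ for $\ell$. Hence $\theta^{m+1}\le C\zeta$. Squaring gives the first inequality.

For the second, note that $P(\theta)=\ell(\theta)$ and $\sum_kB_k(\theta)(f_k(\theta)-\ell(\theta))^2\le\sigma^2$. By Cauchy–Schwarz,

$$
|P(2\theta)-P(\theta)|^2\le\sigma^2\sum_k\frac{(B_k(2\theta)-B_k(\theta))^2}{B_k(\theta)}=\sigma^2\big((1-\theta)^{-m}-1\big)\le C\sigma^2\theta .
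$$

With (16), this gives $\theta/2\le\ell(2\theta)-\ell(\theta)\le C\sigma\sqrt\theta+C\zeta$. Squaring finishes the proof. ∎

**Remark B.3.** Let $K\ge R\ge2$ and $p\in[4/3,2]$. Take $\mu=\delta_1$, $h=4(K+1)$ and $y=c_0(R/h)^{p-1}$. As in the proof of Theorem B.1, $\mu_y$ has $D_p\le\log R$, and its mean is at most $2$. With probability $y$ the exact sample has weight $h$, and then the IWHVI estimate is at least $\log4$. Its mean squared error is therefore at least $y\log^22$, which is of order $(R/K)^{p-1}$.

**Theorem B.4 (Variance floor).** *Every estimator with one exact sample satisfies $\sup_\mu\mathbb E_\mu(V-\log Z)^2\ge1$, where $\mu$ ranges over finitely supported laws with positive mean.*

*Proof.* Fix $\eta,\varepsilon>0$ and an integer $L\ge1$. Put $Z_0=0$ and $Z_l=e^{\eta l}$ for $1\le l\le L$. Start from $\mu_0=\delta_0$. Obtain $\mu_l$ from $\mu_{l-1}$ by moving mass $\epsilon_l\in(0,2^{-l}]$ from $0$ to the point $h_l=(Z_l-Z_{l-1})/\epsilon_l$. Then $\mu_l$ has mean $Z_l$.

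Choose the $\epsilon_l$ successively, so small that the $h_l$ increase and the following holds for each $i<l$. Given that the exact sample has weight $h_i$, the laws of $V$ under $\mu_{l-1}$ and $\mu_l$ differ by at most $\varepsilon/L$ in total variation. This is possible because the estimator stops almost surely under $\mu_{l-1}$, and the first $n$ proposals under the two laws can be coupled to agree with probability at least $1-n\epsilon_l$.

Clip $V$ to $[0,\eta L]$, which does not increase its error under $\mu_1,\dots,\mu_L$. Let $V_i$ have the law of the clipped output under $\mu_i$, given that the exact sample has weight $h_i$. Under $\mu_l$ with $l\ge i$, that weight has probability

$$
(Z_i-Z_{i-1})/Z_l\ge(1-e^{-\eta})e^{-\eta(l-i)} .
$$

The mean squared error averaged over $l=1,\dots,L$ is therefore at least

$$
\frac1L\sum_{i=1}^L\sum_{l=i}^L(1-e^{-\eta})e^{-\eta(l-i)}\,\mathbb E(V_i-\eta l)^2-\varepsilon\eta^2L^2\ \ge\ \frac1L\sum_{n=0}^{L-1}\rho_n-\varepsilon\eta^2L^2,
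$$

where $\rho_n=\min_y\sum_{k=0}^n(1-e^{-\eta})e^{-\eta k}(y-\eta k)^2$. As $n\to\infty$, $\rho_n$ tends to $\eta^2e^{-\eta}/(1-e^{-\eta})^2$, the variance of a scaled geometric variable. Let $\varepsilon\to0$, then $L\to\infty$, then $\eta\to0$. The lower bound tends to $1$. ∎
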